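# The Query Complexity of Learning Trees from Contagion (Without Timestamps)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many contagions are needed to reconstruct an unknown undirected tree on $n$ vertices, when the learner chooses the seed sets and sees only the final infections. Contagion follows the independent cascade model, with edge probabilities in $[\Delta,1-\Delta]$. Amin, Heidari and Kearns showed that $O(n\Delta^{-2}\log n)$ queries suffice. We show that the optimal number, for success probability $2/3$, is $\Theta(\Delta^{-2}\log^2 n)$ whenever $\Delta\ge n^{-\alpha}$ for a fixed $\alpha<1$. Our main result is the lower bound, which holds for adaptive, randomized learners with arbitrary seed sets. Even when all edges share a known constant probability, finding a constant fraction of them with $n$ guesses takes $\Omega(\log^2 n/\log\log n)$ queries. Our matching algorithm for exact learning uses two batches of queries, whereas a single batch must have size $\Omega(\Delta^{-2}\min\{n,1/\Delta\})$.

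## 1. Introduction

We investigate the limits of *learning from contagion*, in the active model of Amin et al. (2014). A learner infects a set of vertices in a hidden network and later sees who has become infected, but not when or by whom. Each experiment might be an entire marketing campaign, so the number of experiments is the natural cost.

Amin et al. learn any tree by seeding one vertex at a time, using $O(n\Delta^{-2}\log n)$ queries. A learner that seeds many vertices at once should do better. There are only $n^{n-2}$ trees, and each query returns $n$ bits, so one might hope that $O(\log n)$ queries suffice for constant $\Delta$.

We show that they do not. The obstacle is that contagion is amplified as it moves toward high-degree vertices. An infection dense enough to be informative in one layer of a tree saturates the layers above, and it fades in the layers below. On a binomial tree, which has logarithmically many layers, we prove that *every* seed set is informative about only a constant number of layers on average. This remains true if the seeds are chosen with full knowledge of the tree.

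Two lower bounds follow. Exact learning requires $\Omega(\Delta^{-2}\log^2(n\Delta))$ queries once $n\Delta$ exceeds a constant (Theorem 1). When all edges have a common constant probability, finding a constant fraction of them with $n$ guesses requires $\Omega(\log^2 n/\log\log n)$ queries (Theorem 2).

We then give a polynomial-time algorithm that learns any tree from $O(\Delta^{-2}\log^2 n)$ queries made in two batches (Theorem 3). The first lower bound is therefore tight in both $n$ and $\Delta$ when $\Delta\ge n^{-\alpha}$ for a fixed $\alpha<1$. Finally, we show that one batch cannot achieve this dependence on $\Delta$ (Theorem 4). We do not determine the exact complexity for smaller $\Delta$, or whether the $\log\log n$ factor in Theorem 2 can be removed.

### 1.1. Related Work

Supeesun & Fakcharoenphol (2017) extend the single-seed approach of Amin et al. (2014) to bounded-degree networks, and to networks with large girth and low path growth. Their query bounds remain at least linear in $n$. Hoffmann & Caramanis (2019) learn trees from $O(n\Delta^{-2}\log n)$ final infected sets when each contagion starts at one random vertex. With timestamps, and with every edge transmitting, $O(\log n)$ continuous-time cascades determine a tree (Abrahao et al., 2013).

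The earlier lower bounds that we know of restrict the seeds. Those of Amin et al. (2014) and Netrapalli & Sanghavi (2012) concern passive, independent seeds. Those of Abrahao et al. (2013) and Hoffmann & Caramanis (2019) concern a single source. For arbitrary seed sets, counting trees gives only $\Omega(\log n)$.

We borrow several ideas. Trying geometrically spaced densities, and proving a $\log^2 n$ lower bound from a conflict between densities, are familiar from radio broadcast (Bar-Yehuda et al., 1992; Alon et al., 1991). Binomial trees come from data structures (Vuillemin, 1978). Our first batch computes a maximum spanning tree, as do Chow & Liu (1968) and the passive algorithm of Amin et al. Lemma 5 is an analogue of a structural lemma of Boix-Adserà et al. (2021) for Ising models, which says that misplaced weak edges still join the correct components. Our second batch adapts the containment test of Amin et al. to many simultaneous seeds.

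## 2. Models

The unknown network is an undirected tree $T=(V,E)$ on a known set of $n$ vertices. For $0<\Delta\le1/2$, let $\mathcal T(n,\Delta)$ be the class of such trees with edge probabilities $p_e\in[\Delta,1-\Delta]$.

We use the percolation form of the independent cascade model (Kempe et al., 2003). In each *round* the learner queries a seed set $S\subseteq V$. Each edge $e$ is *active* with probability $p_e$, independently across edges and rounds. The learner observes the set $A$ of vertices joined to $S$ by an active path, where paths may have length zero. We write $\chi(v)$ for the indicator of $v\in A$.

The learner knows $\Delta$ and makes $M$ queries. Unless stated otherwise it may be randomized, adaptive and computationally unbounded. A *batch* is a set of queries chosen before any of their answers is seen. Our lower bounds also cover passive seeds from any distribution that does not depend on $T$, since an active learner can simulate them.

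## 3. Lower Bounds for Learning Trees with Active Seeds

Our main result is the following.

**Theorem 1.** *There is a constant $C$ such that, whenever $n\Delta\ge2$, every learner making $M$ queries has a tree in $\mathcal T(n,\Delta)$ on which it outputs $E$ with probability at most*
$$C\,\frac{1+\Delta^2M}{\ln^2(n\Delta)}.$$

Allowing errors helps very little.

**Theorem 2.** *For each $p\in(0,1)$ there is a constant $C_p$ such that the following holds for all large $n$. Every learner that makes $M$ queries and outputs at most $n$ pairs has a tree, with all edge probabilities equal to $p$, on which the expected number of true edges in its output is at most*
$$C_p\,n\left(\frac1{\ln n}+\frac{M\ln\ln n}{\ln^2 n}\right).$$

Both proofs rest on one property of binomial trees.

### 3.1. Characterizing Contagion on Binomial Trees

A *block* of level $0$ is a single vertex, which is its root. A block $B$ of level $i\ge1$ consists of two blocks $B^0,B^1$ of level $i-1$ and an edge $e_B$ joining their roots. The root of $B$ is the root of $B^0$. The binomial tree $\mathcal B_h$ is a block of level $h$, and has $2^h$ vertices. Every edge of $\mathcal B_h$ that leaves a block does so at the block's root.

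Suppose $\mathcal B_h$ is a subtree of $T$, and consider one round. A vertex of $\mathcal B_h$ is a *source* if it is joined to a seed by an active path with no edge in $\mathcal B_h$. Let $X_B$ indicate that the root of $B$ is joined to a source by an active path inside $B$. For a block of positive level, define three indicators:

- $O_B=1$ if $e_B$ is active.
- $D_B=1$ if $X_{B^0}\ne X_{B^1}$.
- $W_B=1$ if $X_{B^0}=X_{B^1}=0$ but the root of $B$ is infected.

We call $B$ *contested* if $D_B+W_B=1$. If $B$ is not contested, both endpoints of $e_B$ have infection indicator $X_{B^0}=X_{B^1}$. Neither $D_B$ nor $W_B$ depends on $O_B$, because the infection in the definition of $W_B$ must arrive from outside $B$.

Given $\gamma\in(0,1/2]$, set $\theta=\gamma/2$ and weight the blocks by
$$\mu(\mathcal B_h)=1,\qquad \mu(B^0)=(1-\theta)\mu(B),\qquad \mu(B^1)=\theta\mu(B).$$
Each level has total weight $1$. The next lemma bounds the expected contested weight independently of $h$.

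**Lemma 1.** *Let $h$ be even. Suppose the edges $e_B$ at level $i$ have a common probability $p_i\ge\gamma$, and that $p_i\le1-\gamma$ for even $i$. Then for every seed set,*
$$\sum_B\mu(B)\,P(B\text{ is contested})\le 11/\gamma^3 .$$

*Proof.* Let $x_i,d_i,w_i$ be the $\mu$-weighted sums of $\mathbb EX_B,\mathbb ED_B,\mathbb EW_B$ over level $i$.

We first follow the infection upward. We have $X_B=\max\{X_{B^0},O_BX_{B^1}\}$. Given $(X_{B^0},X_{B^1})$, the expectation of
$$X_B-(1-\theta)X_{B^0}-\theta X_{B^1}$$
is $\theta$ for the values $(1,0)$, is $p_i-\theta\ge\theta$ for $(0,1)$, and is zero otherwise. Hence $x_i-x_{i-1}\ge\theta d_i$. Since $0\le x_i\le1$,
$$\sum_{i=1}^h d_i\le 2/\gamma. \tag{1}$$

We next follow it downward. If $W_{B^0}=1$, then $X_{B^0}=0$ and the root of $B$ is infected. If $W_{B^1}=1$, then $X_{B^1}=0$, the edge $e_B$ is active, and the root of $B$ is infected. Thus $W_{B^0}\le D_B+W_B$ and $W_{B^1}\le D_B+O_BW_B$. For $2\le i\le h$ this gives
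$$w_{i-1}\le d_i+w_i-\theta(1-p_i)w_i. \tag{2}$$
Summing (2) yields $\theta\gamma\sum_{i\text{ even}}w_i\le 1+2/\gamma$, so $\sum_{i\text{ even}}w_i\le5/\gamma^3$. Applying (2) at even $i$ gives $\sum_{i\text{ odd}}w_i\le2/\gamma+5/\gamma^3$. Together with (1), the total is at most $4/\gamma+10/\gamma^3\le11/\gamma^3$. □

### 3.2. Exact Learning

An adaptive learner can concentrate on the parts of the tree that it has not yet resolved. We therefore hide many bits at each location, so that no location is resolved quickly.

*Proof of Theorem 1.* Let $s=n\Delta$. By enlarging $C$ we may assume $s\ge16$. Let $h$ be the largest even integer with $2^h\le\sqrt s$, so that $h=\Theta(\ln s)$. Put
$$k=\lfloor n/2^h\rfloor-1\ge \sqrt s/(2\Delta).$$

Start from $\mathcal B_h$, with $p_i=1/2$ at even levels and $p_i=1-\Delta$ at odd levels. For each block $B$ of odd level, create $k$ leaves, the *probes* of $B$. Attach each probe, by an edge of probability $\Delta$, to an endpoint of $e_B$ chosen by an independent fair bit. Attach any remaining vertices to the root by edges of probability $1/2$. We bound the learner's success probability on this random tree.

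*Some block is neglected.* Say that a round *splits* $B$ if exactly one endpoint of $e_B$ is infected. This requires that $B$ be contested and that $e_B$ be inactive, which are independent events. Apply Lemma 1 with $\gamma=1/2$, conditionally on the tree and the current seed set. In every round,
$$\sum_{B\text{ of odd level}}\mu(B)\,P(B\text{ is split})\le88\Delta.$$
The odd levels have total weight $h/2$. So some odd-level block $B$ is split at most $176\Delta M/h$ times in expectation. Fix this block, and let $t_0=\lfloor(\ln s)/(8\Delta)\rfloor$. By Markov's inequality,
$$P(B\text{ is split more than }t_0\text{ times})\le\frac{1408\,\Delta^2M}{h\ln s}. \tag{3}$$

*Many of its probes are never exposed.* Call a probe of $B$ *exposed* if, in some round that splits $B$, it is unseeded and its edge is active.

The edges of unseeded probes do not affect whether a round splits $B$. We may therefore generate their states in the $j$th splitting round from row $j$ of a table of independent Bernoulli$(\Delta)$ variables, with one column per probe. The number of columns whose first $t_0$ entries are zero is binomial, with mean
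$$k(1-\Delta)^{t_0}\ge ke^{-2\Delta t_0}\ge ks^{-1/4}\ge2r,\qquad\text{where } r=\frac{s^{1/4}}{4\Delta}.$$
By a Chernoff bound, there are at least $r$ such columns except with probability $e^{-r/4}$. If $B$ is split at most $t_0$ times, the corresponding probes are unexposed.

*Unexposed probes cause an error.* A seeded probe can still reveal its position by infecting $\mathcal B_h$. We show that few bits can escape this way.

Fix the learner's randomness, the attachment bits of all other blocks, and all edge states in all rounds. Here the state of a probe's edge belongs to the probe, wherever it is attached. The run is now a function of the attachment bits $\xi\in\{0,1\}^k$ of $B$. Let $M_0$ be the number of rounds in which $e_B$ is inactive. Define the *advice* of $\xi$ to be the $2M_0$ bits giving the infection states of the endpoints of $e_B$ in those rounds.

Given the advice, we can simulate the run while reading only the exposed coordinates of $\xi$. If $e_B$ is active, the vertex sets of the active components do not depend on $\xi$. If $e_B$ is inactive, the advice gives the states of its endpoints, and these determine the state of every vertex other than the probes of $B$. The state of such a probe depends on its bit only if it is unseeded, its edge is active, and the endpoints differ.

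Each advice string thus defines a decision tree over $\xi$, with one output at each leaf. Such a tree has at most $2^{k-r}$ leaves of depth at most $k-r$. Hence at most $4^{M_0}2^{k-r}$ values of $\xi$ lead to a correct output while leaving at least $r$ probes unexposed. If $M_0\le r/4$, this is at most a fraction $2^{-r/2}$ of all $\xi$.

Finally, $\mathbb EM_0=\Delta M$, so $P(M_0>r/4)\le16\Delta^2M/s^{1/4}$. Combining these bounds with (3), the success probability is at most
$$\frac{1408\,\Delta^2M}{h\ln s}+\frac{16\,\Delta^2M}{s^{1/4}}+e^{-r/4}+2^{-r/2}.$$
Since $r\ge s^{1/4}/2$, this is $O((1+\Delta^2M)/\ln^2s)$. □

### 3.3. Approximate Learning

In the preceding construction, guessing places half of the probes correctly. To prove Theorem 2 we give each probe many possible neighbors, and we hide the binomial structure as well. Throughout this section $n$ is large, constants may depend on $p$, and entropies are in bits.

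Let $\gamma=\min\{p,1-p\}$. Let $h$ be the largest even integer with $2^h\le n^{1/4}$, and put $m=2^h$. Replace each vertex of $\mathcal B_h$ by a *fiber* of $m$ vertices. Replace each edge by an independent uniform perfect matching between the two fibers. This produces $m$ disjoint copies of $\mathcal B_h$. Join their roots by a fixed path, and call the resulting tree the *backbone*.

Call a block *inner* if it has positive level and does not contain the root of $\mathcal B_h$. The inner blocks have total weight $\bar\mu\ge h-1/\theta\ge h/2$. For each inner block $B$, create
$$g_B=\left\lfloor\frac{\mu(B)(n-m^2)}{\bar\mu\,m}\right\rfloor$$
groups of $m$ probes. Attach each group, by an independent uniform perfect matching, to the fiber $Q_B$ of the root of $B^1$. Fewer than $m^2$ vertices remain, and we attach them to a fixed vertex of the root fiber. Every edge has probability $p$.

The *history* of a vertex is its sequence of $M$ infection states. For a completed run, let $H_B$ be the entropy of the history of a uniformly chosen vertex of $Q_B$. It measures how well the run has distinguished the possible neighbors of these probes.

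**Lemma 2.** *For every learner,*
$$\sum_{B\text{ inner}}\frac{\mu(B)}{\bar\mu}\,\mathbb EH_B=O\!\left(\frac{M\log h}{h}\right).$$

*Proof.* Let $\varepsilon_t(B)$ be the expected fraction of copies in which $B$ is contested in round $t$. Applying Lemma 1 to each copy gives
$$\sum_B\mu(B)\varepsilon_t(B)\le11/\gamma^3. \tag{4}$$

Fix an inner block $B$. Write $Q=Q_B$, let $U$ be the fiber of the root of $B^0$, and let $\sigma:Q\to U$ be the matching that replaces $e_B$. In round $t$, let $a_t(x)$ be the value of $X_{B^0}$ in the copy containing $x\in U$. Let $b_t(y)$ be the value of $X_{B^1}$ in the copy containing $y\in Q$. Since $B$ is inner, its sources arise only from its own seeds and attached probes. So for a given seed set, $a_t$ and $b_t$ depend on neither $\sigma$ nor the states of its edges.

In each round, give every vertex of $U\cup Q$ an independent coin of bias $p$. Let the edge $(y,\sigma(y))$ use the coin of $\sigma(y)$ if $b_t(y)=1$, and the coin of $y$ otherwise. This generates the correct law of edge states. Fix all these coins, all other matchings and edge states, and the learner's randomness. Only $\sigma$ remains random.

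Assign to both $y$ and $\sigma(y)$ the *record* $\big(b_j(y),\chi_j(\sigma(y))\big)_{j\le t}$. We claim that any matching $\sigma'$ that pairs vertices with equal records produces the same first $t$ rounds, and the same records. By induction, the seed set in a given round is unchanged, and hence so is $b$. A vertex of $U$ receives infection from below the matching exactly when its partner has $b=1$ and its own coin succeeds. So all infections on the root's side of the matching are unchanged. A vertex $y\in Q$ is infected exactly when $b(y)=1$, or its partner is infected and its own coin succeeds. So the infections on the other side are also unchanged, which proves the claim.

It follows that, given the records through round $t-1$, the functions $a_t,b_t$ are determined and $\sigma$ is uniform among record-preserving matchings. Consider a class of equal records in which $a_t$ and $b_t$ have averages $a$ and $b$. The expected fraction of its matched pairs with $a_t\ne b_t$ is
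$$a(1-b)+(1-a)b\ge\min\{b,1-b\}.$$
Each such pair lies in a copy where $B$ is contested. Hence the expected fraction of $y\in Q$ for which $b_t(y)$ differs from the majority value $\beta_t(y)$ in its class is at most $\varepsilon_t(B)$.

Now put $Z_t(y)=\big(b_t(y),\chi_t(\sigma(y)),\chi_t(y)\big)$. Its three entries agree unless $B$ is contested in the copy of $y$. Therefore all three equal $\beta_t(y)$ except on a fraction $f_t$ of $Q$, where $\mathbb Ef_t\le2\varepsilon_t(B)$.

For a fixed run and uniform $y$, the value $\beta_t(y)$ is a function of $Z_1(y),\dots,Z_{t-1}(y)$. Since $Z_t$ takes at most eight values, Fano's inequality gives
$$H(Z_t\mid Z_1,\dots,Z_{t-1})\le\eta(f_t),\qquad \eta(x)=x\log_2(20/x).$$
The function $\eta$ is concave and increasing on $[0,2]$. By the chain rule and Jensen's inequality, $\mathbb EH_B\le\sum_t\eta(2\varepsilon_t(B))$. Averaging over $B$, and using (4) and Jensen's inequality again, gives the bound $M\eta(44/(\gamma^3h))$. □

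*Proof of Theorem 2.* Let $\tau$ list the neighbors of all $n'$ probes, and let $\hat E$ be the output. The run is determined by three pieces of data:

1. The learner's randomness and the states of the edges outside the backbone, indexed by their leaves. These are independent of $\tau$.
2. The histories of the backbone vertices, which take $Mm^2$ bits.
3. For each probe, the history of its neighbor.

Given item 2, the part of item 3 belonging to one group of $B$ is a rearrangement of the $m$ histories in $Q_B$. There are at most $2^{mH_B}$ distinct rearrangements. By Lemma 2, the mutual information satisfies
$$I(\tau;\hat E)\le Mm^2+\sum_Bg_B\,m\,\mathbb EH_B=O\!\left(\frac{nM\log h}{h}\right).$$

For a probe $x$, let $\ell_x$ be its degree in $\hat E$, and let $q_x$ be the probability that $\hat E$ contains its true edge. Revealing first whether that event occurs gives
$$H(\tau_x\mid\hat E)\le1+\mathbb E\ell_x+(1-q_x)h.$$
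We also have $\sum_x\ell_x\le2n$ and $H(\tau)=(n'/m)\log_2m!\ge n'(h-2)$. Subadditivity of entropy now yields
$$h\sum_xq_x\le I(\tau;\hat E)+5n.$$
Fewer than $2m^2\le2\sqrt n$ edges are not probe edges, and $h=\Theta(\ln n)$. The claimed bound therefore holds on average over the random tree, and hence for some tree. □

## 4. Exactly Learning Trees with Two Batches of Seeds

We now match Theorem 1.

**Theorem 3.** *For $n\ge2$ and $0<\delta<1$, every tree in $\mathcal T(n,\Delta)$ can be learned exactly, with probability at least $1-\delta$, from $O(\Delta^{-2}\log n\,\log(n/\delta))$ queries made in two batches. The running time is polynomial in $n$, $1/\Delta$ and $\log(1/\delta)$.*

The first batch finds the strong edges and roughly locates the weak ones. The second finds the exact endpoints of the weak edges.

For weights $\omega:V\to[0,\infty)$ and a *scale* $\lambda$, let $\mathcal P(\omega,\lambda)$ seed each vertex $x$ independently with probability $1-e^{-\lambda\omega(x)}$. We use the scales $\Lambda=\{1,\frac12,\dots,\lambda_{\min}\}$, where $\lambda_{\min}$ is the largest power of two not exceeding $1/(16n^2)$.

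The probability that a given set stays uninfected is $g(\lambda)=\mathbb Ee^{-\lambda Z}$, where $Z$ is the total weight of the active components meeting it. By Jensen's inequality,
$$g(2\lambda)\ge g(\lambda)^2. \tag{5}$$

### 4.1. Characterizing Covariances

Following Amin et al. (2014), let $\phi(u,v)$ be the probability that the $u$–$v$ path is active, and let $\psi(u,v)$ be the probability that none of its vertices is infected. They show that $\phi\psi$ is the *lift* of $u$ on $v$. Lifts are hard to estimate when seeds are rare, so we use covariances. Let $N(u,v)$ be the expected number of infected active components meeting the path.

**Lemma 3.** *For independent seeds and $u\ne v$,*
$$\operatorname{Cov}(\chi(u),\chi(v))=\phi(u,v)\,\psi(u,v)\,N(u,v),$$
*and $1-\psi\le N\le\ln(1/\psi)$.*

*Proof.* Let the path be $u=z_0,\dots,z_\ell=v$. Call $z_i$ *marked* if it is infected when the path's edges are deleted. The marks are independent, with probabilities $y_i$, and $\psi=\prod_i(1-y_i)$. Thus $1-\psi\le N\le\sum_iy_i\le\ln(1/\psi)$.

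Let $L$ and $R$ be the first and last marked indices, if any exist. The vertex $u$ is infected exactly when the path from $u$ to $z_L$ is active. Likewise, $v$ is infected exactly when the path from $z_R$ to $v$ is active. These paths share no edge, so the covariance is
$$\sum_{i,j}\phi(u,z_i)\phi(z_j,v)\big[P(L=i,R=j)-P(L=i)P(R=j)\big].$$
The bracket is $0$ for $i<j$, is $\psi y_i$ for $i=j$, and is $-\psi y_jy_i\prod_{j<k<i}(1-y_k)$ for $i>j$. The covariance therefore equals $\phi\psi$ times
$$\sum_iy_i-\sum_{j<i}y_jy_i\,\phi(z_j,z_i)\prod_{j<k<i}(1-y_k).$$
This is the expected number of marks, minus the expected number of pairs of consecutive marks joined by an active path. That difference is $N$. □

Let $c(u,v)$ be the maximum of this covariance under $\mathcal P(1,\lambda)$, over $\lambda\in\Lambda$.

**Lemma 4.** *(a) For $u\ne v$, we have $\frac29\phi(u,v)\le c(u,v)\le\frac38\phi(u,v)$.*

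*(b) If $e$ is an edge of a $u$–$v$ path of length at least two, then $c(u,v)\le c(e)-2^{-11}\Delta p_e$.*

*Proof.* (a) The upper bound follows from $\psi\ln(1/\psi)\le1/e$. For the lower bound, note that $\psi\le e^{-2}$ at scale $1$, and $\psi>2/3$ at scale $\lambda_{\min}$. By (5), some scale has $4/9\le\psi\le2/3$. At that scale $\psi N\ge\psi(1-\psi)\ge2/9$.

(b) We can grow the path from $e$ one edge at a time. So it suffices to show that
$$c(u,w)\le c(u,v)-2^{-11}\Delta\,\phi(u,v)$$
whenever $u\neq v$ and the edge $(v,w)$ extends the $u$–$v$ path. Let $p=p_{(v,w)}$. If $p\le1/2$, this follows from (a), so assume $p>1/2$.

Work at the scale attaining $c(u,w)$, and put $\psi'=\psi(u,w)$. By (a) and Lemma 3, $\psi'\ln(1/\psi')\ge2/9$, which forces $1/12\le\psi'\le3/4$. With $(v,w)$ deleted, let $y$ be the probability that $w$ is infected, and let $\psi_0$ be the probability that the $u$–$v$ path is uninfected. Writing $N=N(u,v)$, we have
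$$\psi(u,v)=\psi_0(1-py),\qquad \psi'=\psi_0(1-y),\qquad N(u,w)=N+(1-p)y.$$
By Lemma 3, the covariance for $(u,v)$ exceeds that for $(u,w)$ by
$$\phi(u,v)\,\psi_0\,(1-p)\,(N-py+py^2).$$
Put $\nu=1-\psi(u,v)$. Then $N\ge\nu\ge py$ and $\nu\ge p(1-\psi')\ge1/8$. Hence
$$N-py+py^2\ge(\nu-py)^2+(py)^2\ge\nu^2/2\ge1/128.$$
Since $\psi_0\ge1/12$ and $1-p\ge\Delta$, the claim follows. □

Suppose that estimates $\hat c$ are within $\epsilon=2^{-15}\Delta$ of $c$ on all pairs. Let $\hat T$ be the edge set of a maximum spanning tree for $\hat c$, and let $F$ consist of its edges with $\hat c\ge1/10$.

**Lemma 5.** *The set $F$ is contained in $E$, and it contains every edge with $p_e\ge1/2$. There is a bijection $(u,v)\mapsto(u',v')$ from $E\setminus F$ to $\hat T\setminus F$ with $\phi(u,u')\ge1/2$ and $\phi(v,v')\ge1/2$.*

*Proof.* Deleting a true edge $e=(u,v)$ defines a cut of $V$. The tree $\hat T$ contains a pair $\hat e=(u',v')$ of maximum $\hat c$ across this cut, with $u'$ on the side of $u$. Then $c(\hat e)\ge c(e)-2\epsilon$.

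If $p_e\ge1/4$, Lemma 4(b) forces $\hat e=e$. If $p_e\ge1/2$, then also $\hat c(e)\ge1/9-\epsilon$, so $e\in F$. For every $e$, Lemma 4(a) gives
$$\tfrac38\,p_e\,\phi(u,u')\phi(v,v')\ge\tfrac29p_e-2\epsilon\ge\tfrac3{16}p_e,$$
so both $\phi$ factors are at least $1/2$.

Thus either $\hat e=e$, or $e$ is the only edge of probability below $1/2$ on the $u'$–$v'$ path. So $e\mapsto\hat e$ is injective, and hence a bijection from $E$ to $\hat T$. Finally, if $\hat e\in F$ then $\frac38p_e\ge\frac1{10}-\epsilon$, so $p_e\ge1/4$ and $\hat e=e$. □

### 4.2. Algorithm

Call the components of $(V,F)$ *pieces*. By Lemma 5, contracting the pieces in $\hat T$ or in $T$ gives the same tree, and every true edge between pieces has probability below $1/2$. Root this tree of pieces arbitrarily.

For a non-root piece $K$, let $n_K$ be the number of pieces in its subtree, including $K$. Its *port* is the endpoint in the parent piece of the edge of $\hat T$ that joins $K$ to its parent. Define
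$$\omega(x)=\sum_{K:\ x\text{ is the port of }K}n_K .$$
The total weight is at most $n^2$. These weights make a port likely to be seeded at scales where the subtree below it is still unlikely to interfere.

A scale $\lambda$ is *usable* for $K$ if $\lambda n_K\le1/16$. In a given round, a *witness* against $K$ is a piece $J$ in its subtree such that $J$ contains a seed and every piece on the path from $K$ to $J$ meets $A$. The round is *clean* for $K$ if there is no witness. The learner can check this condition.

**Algorithm 1** Exactly learning a tree with two batches.

```
 1: Input: V, Δ, δ. Set m = ⌈C₀ Δ⁻² ln(n/δ)⌉, for a large constant C₀.
 2: % First batch: find the pieces.
 3: For each λ in Λ, query m independent seed sets from P(1, λ).
 4: Set ĉ(u,v) to the largest empirical covariance over the scales.
 5: Compute the spanning tree, F, the pieces, and ω. Set Ê = F.
 6: % Second batch: find the edges between pieces.
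 7: For each λ in Λ, query m independent seed sets from P(ω, λ).
 8: for each non-root piece K do
 9:     R  = second-batch rounds that are clean for K, at usable scales.
10:     R⁺ = rounds of R in which K meets A.
11:     Choose u in K that is infected in every round of R⁺.
12:     Among vertices of the parent piece infected in every round of R⁺,
        choose v that is infected in the fewest rounds of R.
13:     Add (u,v) to Ê.
14: end for
15: Return Ê.
```

### 4.3. Analysis

By Hoeffding's inequality and a union bound, the first batch gives $\epsilon$-accurate estimates with probability at least $1-\delta/2$. Condition on such a first batch. Fix a non-root piece $K$, and let $e=(u,v)$ be the true edge to its parent, with $u\in K$.

Let $A^-$ be the set that would be infected if the subtree of $K$ were deleted. In a clean round, no seed in that subtree has an active path to $K$. Consequently $A$ agrees with $A^-$ outside the subtree, and $K$ meets $A$ exactly when $v\in A^-$ and $e$ is active. In that case $A\cap K$ consists of the vertices of $K$ joined to $u$ by active paths. In particular, $u$ and $v$ are always candidates in lines 11 and 12.

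**Lemma 6.** *There is an event $G$ that implies the round is clean, has probability at least $1/2$ at every usable scale, and depends only on the seeds and the edges between pieces inside the subtree of $K$.*

*Proof.* A piece at depth $j\ge0$ below $K$ is reached from $K$ through $j$ edges between pieces. Let $G$ be the event that, for every seeded piece in the subtree, the first $\lfloor j/2\rfloor$ of these edges include an inactive edge, and so do the last $\lfloor j/2\rfloor$. In particular, $G$ forbids seeds at depths $0$ and $1$.

A piece $J$ has total weight $n_J-1$, so the pieces at any one depth have total weight at most $n_K$. Hence
$$P(\text{not }G)\le\lambda n_K\sum_{j\ge0}2\cdot2^{-\lfloor j/2\rfloor}=8\lambda n_K\le\tfrac12 .$$

Suppose that $G$ holds and that $J$ is a witness of minimum depth $j$, so $j\ge2$. The piece $J'$ at depth $\lfloor j/2\rfloor$ on the path to $J$ meets $A$, so some seed has an active path to $J'$. If that seed is outside the subtree, its path uses the first $\lfloor j/2\rfloor$ edges leading to $J$, contradicting $G$. Otherwise the seed's piece is also a witness, and so has depth $j''\ge j$. Its path to $J'$ climbs at least $j''-\lfloor j/2\rfloor\ge\lfloor j''/2\rfloor$ edges, again contradicting $G$. □

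*Proof of Theorem 3.* The set $A^-$, the state of $e$, the states of the edges inside $K$, and the event $G$ are mutually independent.

Let $\lambda^*$ be the largest usable scale. Then $\lambda^*n_K>1/32$, so the port of $K$ is seeded at this scale with probability at least $1/33$. By Lemma 5, its path to $v$ is active with probability at least $1/2$. Hence $P(v\in A^-)\ge1/66$ at scale $\lambda^*$.

*Identifying $u$.* A vertex $x\in K\setminus\{u\}$ is eliminated by any usable round in which $G$ holds, $v\in A^-$, $e$ is active, and the first edge from $u$ toward $x$ is inactive. At scale $\lambda^*$ this has probability at least $\Delta^2/132$. So $x$ survives with probability at most $e^{-m\Delta^2/132}$.

*Identifying $v$.* Let $w\ne v$ lie in the parent piece. At scale $\lambda$, put
$$a_\lambda=P(v\in A^-,\,w\notin A^-),\qquad b_\lambda=P(w\in A^-,\,v\notin A^-).$$
We claim that some usable scale has $a_\lambda+b_\lambda\ge\Delta/132$.

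Condition on the last edge of the $v$–$w$ path being inactive, which has probability at least $\Delta$. The events $v\notin A^-$ and $w\notin A^-$ are now independent. Let their probabilities be $g_1,g_2$, and put $g=g_1g_2$. The path from the port to $v$ either avoids the inactive edge or reaches $w$ first, so $g(\lambda^*)\le65/66$. Also $g(\lambda_{\min})\ge e^{-1/16}$. By (5), the smallest scale with $g\le65/66$ has $g\ge1/2$, and this scale is usable. There the states of $v$ and $w$ differ with conditional probability
$$g_1(1-g_2)+g_2(1-g_1)\ge g(1-g)\ge1/132,$$
which proves the claim.

For each round at a usable scale, define a variable $Y$. Set $Y=1$ if the round is not clean. Set $Y=0$ if it is clean, $K$ meets $A$, and $w\notin A$. Otherwise set $Y=(1+\Delta/4)^{\chi(v)-\chi(w)}$. If line 12 chooses $w$, the product of these independent variables is at least $1$.

By Lemma 6 and independence, $Y=0$ with probability at least $\Delta a_\lambda/2$, and $Y=(1+\Delta/4)^{-1}$ with probability at least $b_\lambda/2$. Also $Y=1+\Delta/4$ with probability at most $a_\lambda$. Thus
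$$\mathbb EY\le1-\frac{\Delta}{2}a_\lambda+\frac\Delta4a_\lambda-\frac\Delta9b_\lambda\le\exp\!\left(-\frac{\Delta(a_\lambda+b_\lambda)}9\right).$$
By Markov's inequality, $w$ is chosen with probability at most $e^{-m\Delta^2/1188}$.

A union bound over pieces and competing vertices bounds the second batch's failure probability by $\delta/2$. The algorithm makes $2m|\Lambda|=O(\Delta^{-2}\log n\log(n/\delta))$ queries, and each of its steps takes polynomial time. □

### 4.4. Necessity of the Second Batch

The algorithm of Amin et al. (2014) makes all of its queries in one batch. Our last result shows that, when $\Delta\le1/n$, it is within a factor $O(\log n)$ of optimal among such algorithms. It also shows that adaptivity can save a polynomial factor. For $\Delta=n^{-1/2}$, one batch needs $\Omega(n^{3/2})$ queries, while two batches need only $O(n\log^2n)$.

**Theorem 4.** *For $n\ge3$, any one-batch learner that exactly learns every tree in $\mathcal T(n,\Delta)$ with probability at least $2/3$ makes $\Omega(\Delta^{-2}\min\{n,1/\Delta\})$ queries.*

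*Proof.* Choose distinct hubs $u,v,w$ uniformly at random. Attach every other vertex to an independent uniform hub, by an edge of probability $\Delta$. Join $v$ to $w$ by an edge of probability $1-\Delta$. Finally, use a fair bit to join $u$ to either $v$ or $w$, by an edge of probability $\Delta$.

Once the queries are fixed, reveal the whole construction except this bit. Reveal also the state of $(v,w)$ in every round. Given the hubs' infection states, the law of the leaves does not depend on the bit, so only the hubs' states matter.

Fix a query $S$. Let $y_z$ be the probability that hub $z$ is a seed or has an active edge to a seeded leaf. Let $\Pi$ be the product law on $\{0,1\}^3$ with these means. If $(v,w)$ is active, both hypotheses give the same law. Otherwise they give laws $P_v$ and $P_w$, according to the neighbor of $u$.

We use the squared Hellinger distance $\operatorname{hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, which is at most $\sum(P-Q)^2/\max\{P,Q\}$. The law $P_v$ arises from $\Pi$ by moving a fraction $\Delta$ of the mass on which $u$ and $v$ differ to the states in which both are infected. Put $g=y_u(1-y_v)+y_v(1-y_u)$, so that $g\le2\max\{y_u,y_v\}$. Reading $0/0$ as $0$, we obtain
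$$\operatorname{hel}^2(P_v,\Pi)\le\Delta^2\left(g+\frac{g^2}{y_uy_v+\Delta g}\right)\le\Delta^2\left(1+\frac{4y_u}{y_v+\Delta}+\frac{4y_v}{y_u+\Delta}\right).$$

Condition on the hubs. Let $s$ be the number of seeded leaves, and let $s_v\sim\mathrm{Bin}(s,1/3)$ count those attached to $v$. Then
$$y_v+\Delta\ge1-(1-\Delta)^{s_v+1}\ge\frac{\Delta(s_v+1)}{1+\Delta(s_v+1)},\qquad\text{so}\qquad \mathbb E\frac1{y_v+\Delta}\le1+\frac3{\Delta(s+1)}.$$
Also $y_u\le\mathbf 1(u\in S)+\min\{1,\Delta s\}$. Now average over the hubs, using $P(u\in S)=|S|/n$ and $|S|\le3(s+1)$. This gives
$$\mathbb E\frac{y_u}{y_v+\Delta}\le5+\frac9{n\Delta}.$$
By symmetry, the same bound holds for every ordered pair of hubs.

The edge $(v,w)$ is inactive with probability $\Delta$, and $\operatorname{hel}^2(P_v,P_w)\le2\operatorname{hel}^2(P_v,\Pi)+2\operatorname{hel}^2(P_w,\Pi)$. Each query therefore contributes $O(\Delta^3+\Delta^2/n)$ in expectation to the squared Hellinger distance between the hypotheses. This distance is subadditive over independent rounds, and it bounds the square of the total variation distance. Success probability $2/3$ requires expected total variation at least $1/3$. Hence $M(\Delta^3+\Delta^2/n)=\Omega(1)$. □
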